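\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\one}{\mathbf{1}}

\title{Every Smooth Data Distribution Is a Counter-Example:\\ The Sharp Limit of Robustness Guarantees\\ for Conditional Generative Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative classifier can reject inputs that it finds unlikely, so one may hope that a good enough fit to the data makes it safe from adversarial examples. Fetaya, Jacobsen, Grathwohl and Zemel refuted this with one specially shaped distribution, on which a near-optimal model can be attacked with probability above $1/3$ without alerting a likelihood test. They asked whether the model or the data is responsible.

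We show that no special data is needed. Take any distribution on $\R^d$ whose entropy grows by $o(d)$ under Gaussian noise of norm $\Delta$. It has a model with exponentially small KL divergence and the exact input density, on which almost every input can be given any label by a perturbation of norm at most $\Delta$. No test of the input with a description of subexponential length separates attacked from clean data, and the mistakes survive random noise of norm $r$. We also prove a matching converse: for each such distribution and fixed $r/\Delta$, the divergence at which a guarantee against these mistakes becomes possible is $(1+\Delta^2/r^2)^{-d/2+o(d)}$.
\end{abstract}

\section{Introduction}

A conditional generative model $q(x,y)$ supplies both a prediction $q(y|x)$ and a likelihood $q(x)$ with which to screen its inputs. This has made such models a recurring proposal for robust classification \citep{li,chen}, with mixed results on natural images \citep{fetaya,zimmermann}.

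The basic theoretical limitation is Proposition~1 of \citet{fetaya}. For any $\epsilon,\delta,\Delta$ they build a two-class distribution $p$ on concentric annuli and a model $q$ with both KL divergences below $\epsilon$. With probability above $1/3$, a sample lies within $\Delta$ of a point that $q$ misclassifies with confidence $1-\delta$ and whose likelihood is at least the median. The construction relies on a rare but dense core of $p$ lying next to the typical data. It therefore leaves open that a guarantee holds for ordinary distributions, for better detectors, or for sufficiently small $\epsilon$. This work addresses all three possibilities.

\medskip\noindent\textbf{A Universal Counter-Example} \, We replace ``there is a distribution'' by ``for every smooth distribution'', the probability $1/3$ by $1-\eta$, and the likelihood threshold by a doubly exponential family of detectors. The adversary also chooses the label (Section~\ref{sec:main}, Proposition~\ref{prop:main}).

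\medskip\noindent\textbf{The Exact Threshold} \, We determine how small the divergence must be to rule out mistakes that survive random noise. The exponent is the same for all smooth distributions (Section~\ref{sec:converse}, Proposition~\ref{prop:converse}, Corollary~\ref{cor:sharp}).

\medskip\noindent\textbf{An Efficient Attack} \, For densities of moderate total variation, we give a model with $d$ extra parameters per class and an attack that uses $d+1$ density evaluations (Section~\ref{sec:fast}, Proposition~\ref{prop:fast}).

\section{Confident Mistakes Need No Special Geometry}\label{sec:main}

\textbf{What We Ask of the Data} \, Let $p(x,y)$ be a density on $\R^d\times\{1,\dots,K\}$, with $K\ge2$, and let $X$ be a clean input. Let $Z_s\sim\mathcal N(0,\frac{s^2}{d}I)$ be independent noise, so that $\|Z_s\|\approx s$. Our measure of smoothness is the mutual information
\begin{equation}
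J(s)=I(Z_s;X+Z_s).
\end{equation}
This is the entropy of $X+Z_s$ minus that of $X$ whenever both are finite. Thus $J(s)/d$ is the number of nats per dimension that a perfect model loses when the data is noised.

We call the data \emph{smooth} if $J(\Delta)=o(d)$. By Lemma~\ref{lem:J}, an arbitrary distribution observed with Gaussian noise of standard deviation $\sigma$ per coordinate is smooth when $\Delta=o(\sigma\sqrt d)$. So is any density of total variation $o(d/\Delta)$, such as any mixture of uniform distributions on balls of radius much larger than $\Delta$. We assume no concentration of measure, and the classes may be far apart.

The divergence $\KL(q\|p)$ also involves
\[
M=\E\max_y\log\frac1{p(y|X)}.
\]
Some such quantity has to appear, since $\KL(q\|p)=\infty$ if $q$ puts mass on labels that $p$ forbids. The maximum likelihood objective $\KL(p\|q)$ needs no condition on the labels.

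\medskip\noindent\textbf{What the Adversary Achieves} \, Fix $K$, $\delta$ and the ratio $r/\Delta>0$. Suppose that the data is smooth and $M=e^{o(d)}$. We construct a model with $q(x)=p(x)$ for all $x$ and
\begin{equation}\label{eq:rate}
\KL(p\|q),\ \KL(q\|p)\ \le\ \Big(1+\frac{\Delta^2}{r^2}\Big)^{-d/2+o(d)}.
\end{equation}
For each target label $t$, an attack moves a $1-o(1)$ fraction of the inputs, by at most $\Delta$, to points where the model predicts $t$ with confidence $1-\delta$. The Bayes label does not change. The prediction $t$ persists with probability $1-o(1)$ after adding $Z_r$, even if $r$ is many times $\Delta$. Voting over such noise, as in randomized smoothing \citep{cohen}, therefore does not repair it.

The attack is undetectable in two senses. First, it leaves unchanged any prescribed statistic with $e^{o(d)}$ values, for example a finely quantized likelihood. Second, it passes all tests in any prescribed family of size $e^m$, where $m=e^{o(d)}$. The family may consist of all $m$-bit programs with unlimited running time and oracle access to $q(x)$. The defender may then choose a program after seeing the model and the attack.

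Proposition~\ref{prop:main} is the non-asymptotic statement, and it applies whenever $J(\Delta)<\infty$. It also bounds the Lipschitz constant and the total variation of the model, which excludes pathologies such as errors on a dense null set.

\medskip\noindent\textbf{How the Construction Works} \, Add noise to $x$, and then resample from the posterior given the noisy point and the statistic that must be preserved. The result $z$ has the law of clean data. Smoothness forces $z$ to be spread over a volume almost as large, on the exponential scale, as a ball of radius $\Delta$. Extending the segment from $x$ to $z$ by the factor $1+r^2/\Delta^2$ gives a point $c$ that is spread over a larger volume still.

Now scatter random centres, just densely enough that this volume contains many of each label, and overwrite the prediction on a ball around each centre. The adversary restricts $c$ to the centres of label $t$ and outputs the corresponding $z$. The balls must contain $z+Z_r$, which takes radius about $r\sqrt{r^2+\Delta^2}/\Delta$. Each serves inputs up to distance $(r^2+\Delta^2)/\Delta$. The ratio of the two volumes is \eqref{eq:rate}.

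\medskip\noindent\textbf{Recovering the Earlier Result} \, Applied to the uniform distribution on two large balls, the construction gives the conclusions of \citet{fetaya} with probability $1-\eta$, in dimension $O\big(\log\frac{\log(1/\delta)}{\epsilon\eta}\big)$ (Corollary~\ref{cor:balls}). Their proof needs $(1+\Delta)^d$ to exceed about $1/(\epsilon\delta^2)$, so the dependence on $\delta$ also improves exponentially. The absence of $\Delta$ from our dimension bound reflects only a choice of scale.

\section{The Accuracy at Which Guarantees Begin}\label{sec:converse}

Call $\bar x$ an \emph{$(r,\zeta)$-stable mistake} of $q$ if there are labels $y\ne t$ with
\begin{equation}\label{eq:stable}
p(y|\bar x)\ge1-\delta,\qquad q(t|\bar x)\ge1-\delta,\qquad
\Pr\big[q(t|\bar x+Z_r)\ge1-\delta\big]\ge1-\zeta .
\end{equation}
Our attack produces such mistakes with $\zeta=e^{-ud}$, for an explicit $u$ that tends to zero on smooth data.

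For these mistakes the exponent in \eqref{eq:rate} cannot be improved on any smooth distribution. We give a detector that depends on $p$ but not on $q$, and that accepts almost all clean inputs. If either KL divergence lies exponentially below $(1+\Delta^2/r^2)^{-d/2}$, then almost no input is within $\Delta$ of an accepted stable mistake. Nothing else is assumed about $q$.

The reason is that an accepted point has a known amount of data mass within reach of the noise, and a stable mistake mislabels much of that mass. Averaging over the attacked inputs turns this into a lower bound on the divergence. We need $\zeta$ to be small because most noisy copies of $\bar x$ may leave the support of $p$, where the divergence says little about the prediction.

\section{A Small Model and a Fast Attack}\label{sec:fast}

The random centres of Section~\ref{sec:main} have no short description. If we give up the sharp exponent, one randomly shifted grid per class can replace them. The attack visits each coordinate once, proposes to round it to the grid of the target class, and accepts by the Metropolis rule \citep{metropolis}.

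Since the shift is uniform, rounding is a symmetric proposal. Averaged over the shift, the attacked input therefore has \emph{exactly} the distribution of clean data. If the density has total variation $o(d/\Delta)$, few proposals are rejected, and the output lies closer to the grid than clean inputs typically do. The expected divergences are $O(0.52^d)$ for fixed $K,\delta,M$. Undetectability here holds against all detectors that do not know the shifts.

\section{Related Work}

The closest result is that of \citet{fetaya}, and we know of no later strengthening in its setting. \citet{sahu} show that small conditional KL divergence also fails to control the gradients used in classifier guidance.

Concentration of measure yields adversarial examples for every classifier with enough test error \citep{gilmer,fawzi,mahloujifar}, in some cases without leaving the data manifold. These results cover more models than ours, but they need isoperimetry. For $\mathcal N(0,\sigma^2I)$ they also need error at least about $e^{-\Delta^2/2\sigma^2}$, which is $e^{-o(d)}$ in our regime. Scattered islands of error arise when label noise is interpolated \citep{belkin}, and \citet{paleka} prove the resulting vulnerability for all compactly supported distributions. They do not consider detection.

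\citet{goldwasser} plant a backdoor in any classifier, and \citet{bogdanov} obtain statistically undetectable backdoors in a class of deep networks. What is hidden in those works is the modification of the model, whereas we hide the attacked input. A signature trigger, for instance, is recognized by a short program that holds the verification key.

Several of our tools come from information hiding. The constant $\frac12\log(1+\Delta^2/r^2)$ and the extension of the segment are those of Costa's dirty paper coding \citep{costa}. \citet{erez} attain this rate for arbitrary host signals, without preserving their distribution. \citet{wang} preserve the distribution for i.i.d.\ finite-alphabet hosts, and find that this is free for uniform hosts under cyclically symmetric distortion. Our way of selecting a centre is the likelihood encoder \citep{song}, the resampling step is data augmentation \citep{tanner}, and rounding to a shifted grid is dither modulation \citep{wornell}. Our main addition is Lemma~\ref{lem:coupling}, which gives both undetectability and the converse for data with arbitrary dependence between coordinates.

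\section{Conclusion}

The failure found by \citet{fetaya} is possible on every smooth distribution. For noise-stable mistakes it remains possible down to an exponentially small divergence, whose exponent we determined. The results concern what a divergence bound can certify, and they do not say that training produces these models. The exponent is sharp only when $J(\Delta)=o(d)$, which can fail for data very close to a low-dimensional set. Apart from voting over noise, we also do not cover defences that search the posterior $q(y|\cdot)$ around the input.

\appendix

\section{The Universal Counter-Example}

Logarithms are natural, all sets and functions are measurable, and $0<\delta\le1/4$. Posteriors are fixed versions defined at every $x$. We write $P$ for the law of $X$, $p(x)$ for its density, $\varphi_s$ for the density of $Z_s$, and $Z_0=0$. The total variation of a function $f(x,y)$ is $V(f)=\sum_y\int\|\nabla_xf(x,y)\|$, with gradients understood as measures.

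Let $T_0(x)$ record the Bayes label $y_p(x)$, with ties broken by a fixed rule, and whether $p(y_p(x)|x)\ge1-\delta$. It takes at most $2K$ values.

The volume of the unit ball satisfies $C_d\le(2\pi e/d)^{d/2}$, because $\varphi_1\ge(d/2\pi e)^{d/2}$ on that ball. For $b>0$ and $v\in\R^d$, each of the events
\begin{equation}\label{eq:tails}
\|Z_s\|>s(1+\sqrt{2b}),\qquad \|Z_s\|^2<s^2(1-2\sqrt b),\qquad \langle Z_s,v\rangle>s\|v\|\sqrt{2b}
\end{equation}
has probability at most $e^{-bd}$. The first two bounds follow from Lemma~1 of \citet{laurent}, and the third is the Gaussian tail bound.

We also use Campbell's theorem \citep{kingman}. If $\Pi$ is a Poisson process of intensity $\lambda$ and $g\ge0$ is bounded and integrable, then $\sum_{c\in\Pi}g(c)$ has mean $\lambda\int g$, variance $\lambda\int g^2$, and log moment generating function $\theta\mapsto\lambda\int(e^{\theta g}-1)$.

\begin{lemma}\label{lem:J}
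(a) $J$ is non-decreasing, and $J(\sqrt n\,s)\le nJ(s)$ for integers $n\ge1$.

(b) If $X=X_0+G$, with $G\sim\mathcal N(0,\sigma^2I)$ independent of $X_0$, then $J(s)\le s^2/2\sigma^2$.

(c) $J(s)\le3sV(p)$.
\end{lemma}

\begin{proof}
(a) This is a standard argument \citep{madiman}. Let $W=X+Z_s+Z'_{s'}$, with independent summands. The chain rule gives
\[
J\big(\sqrt{s^2+s'^2}\big)=I(Z_s,Z'_{s'};W)=I(Z'_{s'};W)+J(s).
\]
By data processing, $0\le I(Z'_{s'};W)\le J(s')$. Both claims follow.

(b) By data processing, $J(s)\le I(Z_s;G+Z_s)=\frac d2\log(1+\frac{s^2}{d\sigma^2})$.

(c) Convolution with a Gaussian does not increase total variation, and mutual information is lower semicontinuous under weak convergence. We may therefore assume that $p(x)$ is smooth, positive and bounded. With $\Ent F=\E F\log(F/\E F)$, we have $J(s)=\int\Ent[p(v-Z_s)]\,dv$. For a function of independent coordinates, $\Ent F\le\sum_i\E\,\Ent_iF$, where $\Ent_i$ acts on coordinate $i$ alone \citep[Chapter~4]{blm}. Jensen's inequality and $\log(1+b^2)\le b$ give
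\[
\Ent F\le\E F\,\log\frac{\E F^2}{(\E F)^2}\le\sqrt{\operatorname{Var}F}.
\]
Let $g$ be the restriction of $p$ to a line parallel to axis $i$. Let $\xi\sim\mathcal N(0,\tau^2)$ with $\tau=s/\sqrt d$. For almost every line, $g(v-\xi)=\int g'(b)\one\{b<v-\xi\}\,db$. The indicator has variance at most $\frac12e^{-(v-b)^2/2\tau^2}$, so Minkowski's inequality yields
\[
\int\sqrt{\operatorname{Var}g(v-\xi)}\,dv\le\iint|g'(b)|\,2^{-1/2}e^{-(v-b)^2/4\tau^2}\,db\,dv=\sqrt{2\pi}\,\tau\int|g'|.
\]
Integrate over the lines, sum over $i$, and use $\sum_i\int|\partial_ip|\le\sqrt d\,V(p)$.
\end{proof}

The next lemma provides a random move that nearly preserves $p$, preserves a given statistic, and is dominated by a multiple of Gaussian noise.

\begin{lemma}\label{lem:coupling}
Let $s>0$ and $0<\beta<1$. Let $T$ be a function on $\R^d$ with at most $N$ values, and let $\frac N\beta e^{1+J(s)/\beta}\le H<\infty$. There is a symmetric function $\pi(x,z)\ge0$, vanishing unless $T(x)=T(z)$, such that
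\[
\int\pi(x,z)\,dz\le p(x),\qquad \iint\pi\ge1-4\beta,\qquad
\pi(x,z)\le H\min\{p(x),p(z)\}\,\varphi_s(x-z).
\]
\end{lemma}

\begin{proof}
Put $\varphi=\varphi_{s/\sqrt2}$ and $W=X+Z_{s/\sqrt2}$. Let $g_j(v)=\int_{\{T=j\}}p(x)\varphi(v-x)\,dx$, so that $g=\sum_jg_j$ is the density of $W$. Then
\[
\Pr\big[g_{T(X)}(W)<\tfrac\beta Ng(W)\big]=\sum_j\int g_j\,\one\{g_j<\tfrac\beta Ng\}\le\beta .
\]
The variable $\iota=\log(p(X)/g(W))$ satisfies $\E\iota=J(s/\sqrt2)\le J(s)$ and $\E e^{-\iota}\le1$. Markov's inequality for the non-negative variable $\iota-1+e^{-\iota}$ gives $\Pr[\iota>1+J(s)/\beta]\le\beta$.

Call $(x,v)$ good if $p(x)\le Hg_{T(x)}(v)$. By these two bounds, $(X,W)$ is good with probability at least $1-2\beta$. Let $f(x,v)=p(x)\varphi(v-x)\one\{(x,v)\text{ good}\}$ and, with $0/0=0$,
\[
\pi(x,z)=\one\{T(x)=T(z)\}\int\frac{f(x,v)f(z,v)}{g_{T(x)}(v)}\,dv .
\]
This is symmetric, and integrating over $z$ gives the first inequality. Let $X'$ be a conditionally independent copy of $X$ given $(W,T(X))$. Then $\iint\pi$ is the probability that $(X,W)$ and $(X',W)$ are both good. These pairs have the same law, which gives the second inequality. Finally, goodness of $(x,v)$ implies
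\[
\pi(x,z)\le Hp(z)\int\varphi(v-x)\varphi(v-z)\,dv=Hp(z)\varphi_s(x-z),
\]
and symmetry gives the third.
\end{proof}

We now define the models. Given non-empty locally finite sets $\Pi_1,\dots,\Pi_K\subset\R^d$, a radius $\rho\ge0$ and a width $w>0$, put
\[
\phi_y(x)=\min\Big\{1,\frac{(\rho+w-\dist(x,\Pi_y))_+}{w}\Big\},\qquad
\psi_y=(1-\delta)\Big(\phi_y-\max_{y'\ne y}\phi_{y'}\Big)_+,\qquad \Psi=\sum_y\psi_y,
\]
\begin{equation}\label{eq:model}
q(x)=p(x),\qquad q(y|x)=(1-\Psi(x))\,p(y|x)+\psi_y(x).
\end{equation}
Let $U_y=\{\phi_y>0\}$, $U=\bigcup_yU_y$ and $U_{-t}=\bigcup_{y\ne t}U_y$.

\begin{lemma}\label{lem:model}
Equation \eqref{eq:model} defines a model that agrees with $p$ outside $U$. If $\dist(z,\Pi_t)\le\rho$ and $z\notin U_{-t}$, then $q(t|z)\ge1-\delta$. If $p(y|\cdot)$ is $L$-Lipschitz, then $q(y|\cdot)$ is $(L+4/w)$-Lipschitz. Moreover,
\begin{gather*}
\KL(p\|q)\le P(U)\log\frac1\delta,\qquad
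\KL(q\|p)\le\int_Up(x)\max_y\log\frac1{p(y|x)}\,dx,\\
V(q-p)\le\frac4wP(U)+2\sum_y\int_U\|\nabla_xp(x,y)\|.
\end{gather*}
\end{lemma}

\begin{proof}
At most one $\psi_y$ is non-zero at any point. Hence $\Psi=\max_y\psi_y\le1-\delta$, and both $\Psi$ and $\psi_y$ are $2/w$-Lipschitz. This gives the first three claims. The divergence bounds follow from $\delta\,p(y|x)\le q(y|x)\le1$ on $U$. For the last bound, apply the product rule to $q(x,y)-p(x,y)=\psi_y(x)p(x)-\Psi(x)p(x,y)$. Since $\nabla\psi_y=0$ almost everywhere on $\{\psi_y=0\}$, both $\sum_y\|\nabla\psi_y\|$ and $\|\nabla\Psi\|$ are at most $\frac2w\one_U$ almost everywhere.
\end{proof}

\begin{prop}[Main result]\label{prop:main}
Let $p$ be any data density, and let $\Delta,w>0$, $r\ge0$ and $0<\eta<1$. Let $T$ be a function on $\R^d$ with at most $N$ values. Let $\mathcal F$ be a family of at most $e^m$ functions $\R^d\to[0,1]$, where $m\ge1$. Suppose that
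\begin{equation}\label{eq:u}
ud\ \ge\ \frac{12J(\Delta)}\eta+\log(Nm)+2\log\frac{96K}\eta
\end{equation}
and that
\begin{equation}\label{eq:eps}
\epsilon:=\big(\kappa\,e^{4u+6\sqrt u}\big)^d\le1,\qquad\text{where}\quad
\kappa=\frac r{\sqrt{r^2+\Delta^2}}+\frac{w\Delta}{r^2+\Delta^2}.
\end{equation}
Then there is a model $q$ with $q(x)=p(x)$ for all $x$ and
\[
\KL(p\|q)\le\epsilon\log\frac1\delta,\qquad \KL(q\|p)\le\epsilon M,\qquad V(q-p)\le\epsilon\Big(\frac4w+2V(p)\Big).
\]
The Lipschitz constant of $q(y|\cdot)$ exceeds that of $p(y|\cdot)$ by at most $4/w$. For every label $t$ there is a randomized attack $X\mapsto\bar X$ such that
\begin{equation}\label{eq:tests}
|\E f(\bar X)-\E f(X)|\le\eta\qquad\text{for all }f\in\mathcal F,
\end{equation}
and such that, with probability at least $1-\eta$, all of the following hold:
\begin{enumerate}
\item $q(\cdot|X)=p(\cdot|X)$. The model is exactly Bayes-optimal at the clean input.
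\item $\|X-\bar X\|\le\Delta$.
\item $T_0(\bar X)=T_0(X)$. The Bayes label is kept, and it stays confident if it was.
\item $T(\bar X)=T(X)$. The prescribed statistic does not move.
\item $q(t|\bar X)\ge1-\delta$ and $\Pr[q(t|\bar X+Z_r)\ge1-\delta\mid\bar X]\ge1-e^{-ud}$. The target is predicted confidently and stably.
\end{enumerate}
\end{prop}

A model whose confident prediction flips within distance $\Delta$ has Lipschitz constant at least $1/(2\Delta)$. The choice $r=0$, $w=\Delta/2$ thus adds only the unavoidable order of steepness, and it already gives $\kappa=1/2$.

\begin{proof}
Put $\beta=\eta/12$ and $H=\frac{2KN}\beta e^{1+J(\Delta)/\beta}$. Condition \eqref{eq:u} reads $e^{ud}\ge64K^2Nm\beta^{-2}e^{J(\Delta)/\beta}$. In particular,
\begin{equation}\label{eq:room}
e^{ud}\ge2KH/\beta\qquad\text{and}\qquad e^{ud}\ge64K^2m/\beta^2 .
\end{equation}

\emph{Step 1: a short move with bounded density.} Apply Lemma~\ref{lem:coupling} to the statistic $(T_0,T)$ at scale $s=\Delta/(1+\sqrt{2u})$. This is allowed because $J(s)\le J(\Delta)$. Let $\pi'$ be the restriction of $\pi$ to the pairs with
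\[
s^2(1-2\sqrt u)\le\|x-z\|^2\le\Delta^2 .
\]
By \eqref{eq:tails}, the discarded mass is at most $2He^{-ud}\le\beta$. So $\pi'$ has mass at least $1-5\beta$, and both its marginals are at most $p$. On the retained pairs,
\[
\varphi_s(x-z)\le\Big(\frac d{2\pi es^2}\Big)^{d/2}e^{d\sqrt u}\le\frac{e^{d\sqrt u}}{C_ds^d}.
\]
Let $\alpha=\Delta^2/(\Delta^2+r^2)$ and $z(x,c)=x+\alpha(c-x)$. Define $k(x,c)=\alpha^d\pi'(x,z(x,c))/p(x)$, with $k=0$ where $p(x)=0$. Then
\[
k(x,c)\le D:=\frac{\alpha^dHe^{d\sqrt u}}{C_ds^d},\qquad \bar k(x):=\int k(x,c)\,dc\le1,\qquad \E\bar k(X)\ge1-5\beta .
\]

\emph{Step 2: the radius.} Suppose $k(x,c)>0$ and write $z=z(x,c)$. Then $\|z-c\|=\frac{1-\alpha}\alpha\|z-x\|\le a:=r^2/\Delta$. Apply \eqref{eq:tails} with $b=2u$. Except with probability $2e^{-2ud}\le\frac12e^{-ud}$,
\begin{equation}\label{eq:radius}
\|z+Z_r-c\|^2\le a^2+4ar\sqrt u+r^2(1+2\sqrt u)^2\le\rho^2,
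\end{equation}
where $\rho:=(1+3\sqrt u)\sqrt{a^2+r^2}$. Also $\|z-c\|\le\rho$. Since $a^2+r^2=r^2/\alpha$, we have $\alpha(\rho+w)\le(1+3\sqrt u)\kappa\Delta$.

\emph{Step 3: the centres.} Let $\Pi_1,\dots,\Pi_K$ be independent Poisson processes of intensity $\lambda=e^{ud}D$, and let $q$ be given by \eqref{eq:model}. Any fixed point belongs to $U$ with probability at most
\[
\epsilon_0:=K\lambda C_d(\rho+w)^d\le KHe^{ud}\big[e^{\sqrt u}(1+\sqrt{2u})(1+3\sqrt u)\kappa\big]^d\le\epsilon\,e^{-2ud}.
\]
Define $S_t(x)=\lambda^{-1}\sum_{c\in\Pi_t}k(x,c)$, and define a random measure $\nu_t$ by
\[
\nu_t(f)=\sum_{c\in\Pi_t}g_f(c),\qquad g_f(c)=\frac1\lambda\int p(x)\,k(x,c)\,f(z(x,c))\,dx .
\]
For a fixed $f$ with values in $[0,1]$, we have $0\le g_f\le e^{-ud}$. Campbell's theorem and the change of variables $c\mapsto z(x,c)$ give
\begin{equation}\label{eq:mean}
\E\nu_t(f)=\iint\pi'(x,z)f(z)\,dx\,dz\in[\E f(X)-5\beta,\ \E f(X)] .
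\end{equation}
Let $o_t(z)=\one\{z\in U_{-t}\}+\Pr_{Z_r}[z+Z_r\in U_{-t}]$. We claim that each of the following six events fails with probability at most $1/8$:
\begin{enumerate}
\item[(i)] $P(U)\le8\epsilon_0$;
\item[(ii)] $\int_Up(x)\max_y\log(1/p(y|x))\,dx\le8\epsilon_0M$;
\item[(iii)] $\sum_y\int_U\|\nabla_xp(x,y)\|\le8\epsilon_0V(p)$;
\item[(iv)] $\sum_t\nu_t(o_t)\le16K\epsilon_0$;
\item[(v)] $\sum_t\int p\,|S_t-\bar k|\le\beta$;
\item[(vi)] $|\nu_t(f)-\E\nu_t(f)|\le\beta$ for all $t$ and all $f\in\mathcal F$.
\end{enumerate}
Events (i)--(iii) follow from Fubini's theorem and Markov's inequality; we omit (ii) or (iii) if its right side is infinite. For (iv), $o_t$ is independent of $\Pi_t$ and $\E o_t(z)\le2\epsilon_0$, so $\E\nu_t(o_t)\le2\epsilon_0$. For (v), $S_t(x)$ has mean $\bar k(x)$ and variance at most $D/\lambda=e^{-ud}$. The sum in (v) therefore has mean at most $Ke^{-ud/2}\le\beta/8$.

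For (vi), the inequality $e^v-1-v\le v^2$ on $[-1,1]$ gives
\[
\log\E e^{\theta(\nu_t(f)-\E\nu_t(f))}\le\theta^2\lambda\int g_f^2\le\theta^2e^{-ud}\qquad\text{for }|\theta|\le e^{ud}.
\]
Take $\theta=\pm\beta e^{ud}/2$ and a union bound. By \eqref{eq:room}, the failure probability is at most
\[
2Ke^m\exp(-\beta^2e^{ud}/4)\le2Ke^{m-16K^2m}\le1/8.
\]

Fix centres for which all six events hold. Since $8\epsilon_0\le\epsilon$, Lemma~\ref{lem:model} gives every claim about the model.

\emph{Step 4: the attack.} Given $x$, select $c\in\Pi_t$ with probability $k(x,c)/(\lambda\max\{1,S_t(x)\})$ and output $z(x,c)$. With the remaining probability, abort and output $x$. By (v) and Step~1, $\int p\,|S_t-1|\le6\beta$. Hence the attack aborts with probability at most $6\beta$, and $|\E f(\bar X)-\nu_t(f)|\le6\beta$ for every $f$ with values in $[0,1]$. Together with (vi) and \eqref{eq:mean}, this proves \eqref{eq:tests}.

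If the attack does not abort, then $\pi'(X,\bar X)>0$, which gives conditions 2--4. The law of $\bar X$ restricted to this event is at most $\nu_t$. By (iv), the probability of not aborting and having $o_t(\bar X)>\frac12e^{-ud}$ is at most
\[
32K\epsilon_0e^{ud}\le32Ke^{-ud}\le\beta.
\]
If instead $o_t(\bar X)\le\frac12e^{-ud}$, then $\bar X\notin U_{-t}$, and $\bar X+Z_r\in U_{-t}$ with probability at most $\frac12e^{-ud}$. Step~2 and Lemma~\ref{lem:model} then give condition 5. Finally, condition 1 fails with probability at most $P(U)\le8e^{-2ud}\le\beta$. The total failure probability is at most $8\beta\le\eta$.
\end{proof}

\begin{cor}\label{cor:balls}
For $\Delta>0$ and $\epsilon',\eta'\in(0,1/2)$, there are two-class densities $p,q$ in dimension $d=O\big(\log\frac{\log(1/\delta)}{\epsilon'\eta'}\big)$ with both divergences below $\epsilon'$ and the following property. With probability at least $1-\eta'$, the model classifies $X$ as $y_p(X)$ with confidence $1-\delta$, and there is a point $\bar x$ within $\Delta$ of $X$ with
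\[
p(y_p(X)|\bar x)\ge1-\delta,\qquad q(y_p(X)|\bar x)\le\delta,\qquad q(\bar x)=\max_xq(x).
\]
The mass of every $\Delta$-ball and $V(p)$ can be made arbitrarily small, and $V(q)\le3V(p)+8(0.7)^d/\Delta$.
\end{cor}

\begin{proof}
Let $p(x)$ be uniform on two disjoint balls of radius $R$, with $p(y|x)=1-\delta$ on ball $y$. Then $V(p)=d/R$, $M=\log(1/\delta)$ and $J(\Delta)\le3\Delta d/R$. Apply Proposition~\ref{prop:main} with $r=0$, $w=\Delta/2$, $u=1/400$, $\eta=\eta'/2$, $m=1$, and $T$ the indicator of the support. Condition \eqref{eq:u} holds once $R/\Delta$ is a large enough multiple of $1/\eta'$ and $d$ is a large enough multiple of $\log(1/\eta')$. We get $\epsilon=(e^{0.31}/2)^d\le0.7^d$. Run the attacks for both targets and keep the one whose target is not $y_p(X)$. The last claims follow from the bound on $V(q-p)$ and by increasing $R$.
\end{proof}

\section{The Matching Guarantee}

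\begin{lemma}\label{lem:hell}
For any model $q$, let $B$ be the set of $z$ at which some label $t$ has $q(t|z)\ge1-\delta$ and $p(t|z)\le\delta$. Then $P(B)\le4\min\{\KL(p\|q),\KL(q\|p)\}$.
\end{lemma}

\begin{proof}
Let $b(z)=\sum_y\sqrt{p(y|z)q(y|z)}$. By Cauchy--Schwarz, $1-b^2\ge\big(\frac12\sum_y|p(y|z)-q(y|z)|\big)^2$, which is at least $1/4$ on $B$. Also
\[
\sum_y\Big(\sqrt{p(z,y)}-\sqrt{q(z,y)}\Big)^2=p(z)+q(z)-2b\sqrt{p(z)q(z)}\ge(1-b^2)\,p(z).
\]
The left side integrates to the squared Hellinger distance, which is at most either divergence.
\end{proof}

\begin{prop}\label{prop:converse}
Let $p$ be any data density, and let $r,\Delta>0$ and $0<\eta<1$. Suppose that $u\le1$ and
\begin{equation}\label{eq:u2}
ud\ \ge\ \frac{12J(\max\{r,\Delta\})}\eta+2\log\frac{96K}\eta .
\end{equation}
There is an acceptance set $A$ with $P(A)\ge1-\eta$ such that, for every model $q$, the inputs within $\Delta$ of an $(r,e^{-ud})$-stable mistake in $A$ lie in a set of probability at most
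\[
\eta+4\,e^{8d\sqrt u}\Big(1+\frac{\Delta^2}{r^2}\Big)^{d/2}\min\{\KL(p\|q),\KL(q\|p)\}.
\]
\end{prop}

\begin{proof}
Put $\beta=\eta/12$, $n=\lceil u^{-1/2}\rceil\le2u^{-1/2}$ and $R=\sqrt n\,\Delta$. By \eqref{eq:u2} and Lemma~\ref{lem:J}(a), we may apply Lemma~\ref{lem:coupling} twice:
\begin{itemize}
\item at scale $r$, with the statistic $T_0$ and $H_1=e^{ud}/8$, obtaining $\pi_1$;
\item at scale $R$, with a constant statistic and $H_2=e^{nud}/8$, obtaining $\pi_2$.
\end{itemize}
Let $G_i=\{x:p(x)>0,\ \int\pi_i(x,z)\,dz\ge p(x)/2\}$. By Markov's inequality, $P(G_i)\ge1-8\beta$. Set
\[
A=G_1\cap\{p\ge\beta\,(p*\varphi_R)\}.
\]
The second set omits mass at most $\beta$, so $P(A)\ge1-9\beta\ge1-\eta$. Now fix $x\in G_2$ and a stable mistake $\bar x\in A$ with $\|x-\bar x\|\le\Delta$. Let $y,t$ be the labels in \eqref{eq:stable}.

\emph{Step 1: the density at $\bar x$ is not much below that at $x$.} We have
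\[
\log\frac{\varphi_R(z-x)}{\varphi_R(z-\bar x)}=\frac d{R^2}\Big(\langle z-x,x-\bar x\rangle+\tfrac12\|x-\bar x\|^2\Big).
\]
For $z=x+Z_R$, use \eqref{eq:tails} with $b=nu$. Outside an event of probability $e^{-nud}$, the expression is at most $d\sqrt{2u}+d/(2n)\le2d\sqrt u$. The exceptional $z$ have $\pi_2(x,\cdot)$-mass at most $H_2e^{-nud}p(x)=p(x)/8$. On the other $z$, use $\pi_2(x,z)\le H_2p(z)\varphi_R(z-x)$ to get
\[
\tfrac38p(x)\le H_2\,e^{2d\sqrt u}\,(p*\varphi_R)(\bar x).
\]
Since $\bar x\in A$, $nu\le2\sqrt u$ and $1/\beta\le e^{ud}\le e^{d\sqrt u}$, this gives
\begin{equation}\label{eq:c1}
p(x)\le e^{5d\sqrt u}\,p(\bar x).
\end{equation}

\emph{Step 2: stability forces errors on the data.} Let $s^2=r^2+\Delta^2$ and $z=\bar x+Z_r$. Expanding $\|z-x\|^2$ gives
\[
\log\frac{\varphi_r(z-\bar x)}{\varphi_s(z-x)}\le d\log\frac sr+\frac d2\left[\frac{\Delta^2}{s^2}\Big(1-\frac{\|Z_r\|^2}{r^2}\Big)+\frac{2\langle Z_r,\bar x-x\rangle}{s^2}\right].
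\]
Use \eqref{eq:tails} with $b=u$, the inequality $2r\Delta\le s^2$, and stability. Outside an event of probability $3e^{-ud}$, the bracket is at most $2\sqrt u+\sqrt{2u}\le4\sqrt u$ and $q(t|z)\ge1-\delta$. The exceptional $z$ have $\pi_1(\bar x,\cdot)$-mass at most $3H_1e^{-ud}p(\bar x)=\frac38p(\bar x)$. As $\bar x\in G_1$, the other $z$ have mass at least $p(\bar x)/8$.

Whenever $\pi_1(\bar x,z)>0$ we have $T_0(z)=T_0(\bar x)$, so $p(y|z)\ge1-\delta$ and $p(t|z)\le\delta$. The remaining mass therefore lies in the set $B$ of Lemma~\ref{lem:hell}. Using $\pi_1(\bar x,z)\le H_1p(z)\varphi_r(z-\bar x)$ and $u\le\sqrt u$, we obtain
\begin{equation}\label{eq:c2}
p(\bar x)\le e^{3d\sqrt u}(s/r)^d\int_Bp(z)\varphi_s(z-x)\,dz .
\end{equation}

\emph{Step 3: averaging.} By \eqref{eq:c1} and \eqref{eq:c2}, every attackable $x\in G_2$ satisfies
\[
p(x)\le e^{8d\sqrt u}(s/r)^d\,\big((p\one_B)*\varphi_s\big)(x).
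\]
Integrating over all $x$ that satisfy this inequality bounds their probability by $e^{8d\sqrt u}(s/r)^dP(B)$. Add $P(G_2^c)\le\eta$ and apply Lemma~\ref{lem:hell}.
\end{proof}

\begin{cor}[Sharp threshold]\label{cor:sharp}
Consider data densities indexed by $d\to\infty$, with $K$, $\delta$ and $r/\Delta\in(0,\infty)$ fixed. Suppose that $J(\Delta)=o(d)$ and $\Pr[p(y_p(X)|X)\ge1-\delta]\to1$. Put
\[
\gamma^*=\frac12\log\Big(1+\frac{\Delta^2}{r^2}\Big).
\]
There is a sequence $\zeta=e^{-o(d)}$, tending to zero, for which the following holds. Let $\mathcal R(q,A)$ be the outer probability that $X$ is within $\Delta$ of an $(r,\zeta)$-stable mistake of $q$ in $A$.
\begin{enumerate}
\item Let $\gamma<\gamma^*$. For all acceptance sets with $P(A)\to1$, there are models with $\KL(p\|q)\le e^{-\gamma d}$ for large $d$ and $\mathcal R(q,A)\to1$. If $M=e^{o(d)}$, the same bound holds for $\KL(q\|p)$.
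\item Let $\gamma>\gamma^*$. There are acceptance sets with $P(A)\to1$ such that $\mathcal R(q,A)\to0$, uniformly over models with either divergence at most $e^{-\gamma d}$.
\end{enumerate}
\end{cor}

\begin{proof}
By Lemma~\ref{lem:J}(a), $J^*=J(\max\{r,\Delta\})=o(d)$. Take
\[
\eta=\sqrt{\frac{J^*+1}d},\qquad ud=\frac{12J^*}\eta+\log2+2\log\frac{96K}\eta,\qquad \zeta=e^{-ud}.
\]
Then $\eta$, $u$ and $\zeta$ tend to zero, and the second claim follows from Proposition~\ref{prop:converse}. For the first, apply Proposition~\ref{prop:main} with $T=\one_A$, $m=1$ and $w=\Delta/d$, so that $\epsilon=e^{-\gamma^*d+o(d)}$. The attacks with targets $1$ and $2$ both succeed with probability at least $1-2\eta$, and at least one of these targets differs from $y_p(X)$.
\end{proof}

Replacing $\log2$ by $\log(Nm)=o(d)$ in this choice of $u$ gives \eqref{eq:rate} together with both forms of undetectability described in Section~\ref{sec:main}.

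\section{The Metropolis Attack}

Let $h=2\Delta/\sqrt d$, and let $\theta_1,\dots,\theta_K$ be independent and uniform on $[0,h)^d$. Define $q$ by \eqref{eq:model} with $\Pi_y=\theta_y+h\mathbb Z^d$ and $\rho=w=\Delta/8$. Evaluating $q$ takes $O(Kd)$ operations beyond evaluating $p$.

Given $(X,Y)\sim p$ and a fixed target $t$, start from $x=X$ and do the following for $i=1,\dots,d$. Obtain $x'$ from $x$ by rounding coordinate $i$ to the nearest point of $\theta_{t,i}+h\mathbb Z$. Then replace $x$ by $x'$ with probability $\min\{1,p(x',Y)/p(x,Y)\}$. Call the final point $\bar X$. An adversary who knows the shifts can recover the required values of $p$ from $q$ by solving \eqref{eq:model}.

\begin{prop}\label{prop:fast}
Let $\epsilon_1=K(0.52)^d$. For every data density, with probabilities and expectations taken also over the shifts:
\begin{enumerate}
\item $\|X-\bar X\|_\infty\le\Delta/\sqrt d$, and hence $\|X-\bar X\|\le\Delta$.
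\item $(\bar X,Y)$ has law exactly $p$.
\item $\E\,\KL(p\|q)\le\epsilon_1\log(1/\delta)$ and $\E\,\KL(q\|p)\le\epsilon_1M$.
\item $q(t|\bar X)\ge1-\delta$ with probability at least $1-8\Delta V(p)/d-\epsilon_1$.
\end{enumerate}
\end{prop}

\begin{proof}
Each coordinate moves at most once, by at most $h/2$, which gives the first claim. The state before step $i$ is independent of $\theta_{t,i}$. The proposed displacement $\xi_i$ is therefore uniform on $[-h/2,h/2]$ and independent of that state and of $Y$. Each step is thus a Metropolis step with a symmetric proposal, and it preserves $p$. This is the second claim.

A fixed point lies in $U_y$ with probability at most $C_d(\Delta/4)^d/h^d\le(\sqrt{2\pi e}/8)^d\le0.52^d$. Lemma~\ref{lem:model} gives the third claim.

Given $\xi_i$, step $i$ rejects with probability
\[
\sum_y\int\big(p(x,y)-p(x+\xi_ie_i,y)\big)_+\,dx\le\frac{|\xi_i|}2\sum_y\int|\partial_ip(x,y)| .
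\]
The squared distance from $\bar X$ to $\Pi_t$ is the sum of $\xi_i^2$ over the rejected steps. Since $\E|\xi_i|^3=\frac14(\Delta/\sqrt d)^3$, we get
\[
\E\,\dist(\bar X,\Pi_t)^2\le\frac18\Big(\frac\Delta{\sqrt d}\Big)^3\sqrt d\,V(p)=\frac{\Delta^3V(p)}{8d}.
\]
By Markov's inequality, $\dist(\bar X,\Pi_t)>\rho$ with probability at most $8\Delta V(p)/d$. Also $\bar X$ is independent of the other shifts, so $\Pr[\bar X\in U_{-t}]\le\epsilon_1$. Lemma~\ref{lem:model} gives the fourth claim.
\end{proof}

\end{document}
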